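# A Polynomial Time Approximation Scheme for Weighted Flow Time on a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the offline problem of minimizing total *weighted* flow time on $m$ identical machines, with preemption and migration allowed. For every fixed $m$ and $\epsilon>0$ we give a deterministic $(1+\epsilon)$-approximation that runs in polynomial time. Release dates, processing times and weights are arbitrary. Such a scheme was previously known only for one machine. Already for two machines, the known approximation scheme needed quasi-polynomial time and quasi-polynomially bounded input data.

## 1. INTRODUCTION

The flow time of a job is the time from its release to its completion. The weighted sum of flow times is a basic measure of the service that a system provides, and it is difficult to approximate. A little unfinished work can be trapped behind a long stream of later jobs, so an algorithm can hardly waste any capacity.

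Chekuri, Khanna and Zhu [10] gave the first non-trivial guarantees on one machine, among them a quasi-polynomial time $(2+\epsilon)$-approximation for polynomially bounded processing times. They asked whether the single machine problem has a polynomial time approximation scheme (PTAS), and what can be achieved offline on even two machines.

The first question took over twenty years. Chekuri and Khanna [9] gave a quasi-polynomial scheme. Bansal and Pruhs [6] gave an $O(\log\log P)$-approximation, where $P$ is the ratio of the largest to the smallest job size. Batra, Garg and Kumar [7] obtained a constant ratio in pseudo-polynomial time, and Feige, Kulkarni and Li [11] made the running time polynomial. Rohwedder and Wiese [16] reached $2+\epsilon$, and Armbruster, Rohwedder and Wiese [1] found a PTAS.

These polynomial time algorithms exploit the fact that deadlines on one machine are feasible whenever no time interval is overloaded. On two machines one must examine all *unions* of intervals. Armbruster et al. [2] gave a quasi-polynomial scheme for a constant number of machines, even unrelated ones, with quasi-polynomially bounded data. They posed the polynomial time question again, noting that not even a constant ratio was known.

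**Results:** We give a PTAS for every fixed number of identical machines, with migration (Theorem 3). The exponent of the running time depends on $m$ and $\epsilon$ and is very large. The algorithm is a dynamic program whose states contain sets of jobs, and the main task is to show that polynomially many sets suffice. We prove that a job with a long flow time can be traded for one of the few largest similar jobs released near it. Where the backlog is too small to support this trade, a few cheap delays almost empty the queue, and the dynamic program can split there.

**Related Work:** Bansal [4] gave a quasi-polynomial scheme for a constant number of machines without migration. Moseley [15] and Bansal and Batra [5] treat general costs on identical machines when all release dates are equal. Online, unweighted flow time has a logarithmic competitive ratio [14]. Weighted flow time has a polynomial lower bound on two machines [10], and a constant ratio with faster machines [8].

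We borrow several ideas. Lemma 2.1 is a multiple machine form of the arrival-ordered schedules of [10]. Dyadic deadlines and budgets for density classes appear in [7], and randomly shifted hierarchical grids in [3, 16]. Recursion on busy periods is used in Lawler's single machine algorithm [13]. The overlapping size bands of Section 5 come from [11].

**Model:** There are $n\ge2$ jobs, indexed in order of release. Job $j$ has a release date $r_j$, a size $p_j>0$ and a weight $w_j>0$, all given in binary. It may be interrupted and resumed on any machine, but it uses at most one machine at a time. If it completes at $C_j$, its flow time is $C_j-r_j$. We minimize $\sum_j w_j(C_j-r_j)$ and denote the optimum by OPT. For a set $A$ of jobs, $w(A)$ is its total weight and $p(A)$ its total size, or *volume*. A *suffix* of $A$ is a final part of $A$ in index order.

We take $1/\epsilon\ge2$ to be an integer. Hidden constants may depend on $m$ and $\epsilon$, except that those in $O_m(\cdot)$ depend only on $m$ and those in $O(\epsilon)$ are absolute.

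**Organization:** Section 2 collects tools. Section 3 gives the algorithm for polynomially bounded instances and analyzes it using a structure theorem, which is proved in Section 4. Section 5 extends the result to all instances.

## 2. PRELIMINARIES

It suffices to compute feasible deadlines $d_j$ of small *cost* $\sum_j w_j(d_j-r_j)$. We call $[r_j,d_j)$ the *window* of $j$.

For an integer $t$, *slot* $t$ is $[t,t+1)$. For an interval $E$ of slots and an integer $p\ge0$, the *demand function*
$$h_{E,p}(U)=\max\{0,\;p-|E\setminus U|\}$$
is the amount of work that a job of size $p$ and window $E$ must do in the set $U$ of slots. The next statement is the max-flow min-cut theorem for Horn's network [12].

PROPOSITION 1. *Deadlines $d$ are feasible if and only if every job set $A$ satisfies $p(A)\le \mathrm{cap}_d(A):=\int\min\{m,n_A(t)\}\,dt$, where $n_A(t)$ counts the windows of $A$ containing $t$. A schedule can then be found in polynomial time. For integer data, feasibility is also equivalent to $\sum_j h_{[r_j,d_j),p_j}(U)\le m|U|$ for all $U$, and there is a schedule that uses whole slots.*

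Let $\kappa$ be the least power of two that is at least $64m$. Let $K=2^\ell$, where $\ell\ge1/\epsilon$ is a constant chosen in Lemma 4.4. An instance is *bounded* if:

- release dates and sizes are integers, and every size exceeds $3K\kappa^3$;
- $\max_j r_j+\sum_jp_j\le T_0$ for a power of two $T_0=n^{O(1)}$;
- the *densities* $w_j/p_j$ are powers of $1+\epsilon$ and lie within a factor $n^{O(1)}$ of each other.

Until Section 5 the instance is bounded, $T=4T_0$, and schedules use whole slots in $[0,T)$. A *unit* is a pair $(j,t)$ such that $j$ runs in slot $t$. Job $j$ is *alive* in slot $t$ if $r_j\le t<C_j$. It *waits* there if it is alive and does not run.

LEMMA 2.1. *Let $Z$ be a set of jobs of size at most $q$, and let $v(t)$ be the number of its units in slots $t$ and later. We can reschedule $Z$, keeping its number of units in each slot, so that the following holds for every $t$. If a suffix $Y$ of $Z$ has $p(Y)\ge v(t)+2mq$, then all jobs of $Z\setminus Y$ complete by $t$.*

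PROOF. Among such reschedulings, maximize the sum of $j\cdot t$ over the units $(j,t)$. Suppose that $j\in Z\setminus Y$ runs in a slot $t'\ge t$. The set $Y$ has at least $2mq$ units before $t$. At most $(m-1)q$ of them belong to jobs running in $t'$, and at most $(m-1)q$ lie in slots where $j$ runs. Take any other such unit $(x,t'')$. Since $r_j\le r_x$, the jobs $j$ and $x$ can trade these two slots. This increases the sum, a contradiction. □

Our second operation advances some jobs at the expense of another. Let $\mathcal E$ be a set of jobs and let $x\notin\mathcal E$ run in slot $t_0$. Suppose that $t_0<t_1<\dots<t_k$, and that for each $i\ge1$ a job $y_i\in\mathcal E$ waits in $t_{i-1}$ and has its last unit in $t_i$. If $x$ does not run in $t_k$, we may move each $y_i$ from $t_i$ to $t_{i-1}$, and move $x$ from $t_0$ to $t_k$. We call this *pushing $x$ through $\mathcal E$*.

LEMMA 2.2. *Suppose that in every slot of an interval $I$ some job of $\mathcal E$ waits. Then all but at most $m^2$ of the jobs outside $\mathcal E$ that run in $I$ can be pushed through $\mathcal E$.*

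PROOF. Discard from $\mathcal E$ the jobs released after the last slot of $I$. From any $t_0\in I$, extend the sequence $t_0,t_1,\dots$ as long as possible. It ends after $I$, in a slot where no job of $\mathcal E$ waits. At most $m$ jobs of $\mathcal E$ are alive there, so this is the last slot of one of the $m$ jobs of $\mathcal E$ that complete last. At most $m^2$ jobs run in these slots, and every other job can be pushed. □

## 3. THE ALGORITHM

A set of jobs is *succinct* if a fixed polynomial time procedure produces it from the instance and $O(\log n)$ bits of advice. The procedure is the one given by our proofs. It builds the sets of Lemma 4.1 and of Stage 2 in Section 4.3, as well as intervals of indices, and it applies a constant number of Boolean operations to them. All succinct sets can thus be listed in polynomial time.

### 3.1 Algorithm Description

We try each shift $\zeta\in\{1,\dots,T_0\}$, add it to all release dates, and keep the best result.

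A *state* is a triple $(I,A,\phi)$. Here $I$ is a possibly empty interval of slots, and $A$ is a succinct set. The function $\phi$ is a sum of $O(1)$ terms $\pm h_{E,p}$ with $E\subseteq[0,T)$ and $p\le T$. States are derived by three rules, in which inequalities between functions must hold for all $U$.

1. For a job $j$ and an integer $d\in(r_j,T]$, derive $(\emptyset,\{j\},\phi)$ at cost $w_j(d-r_j)$ if $\phi\ge h_{[r_j,d),p_j}$.
2. For a slot $t$, derive $(\{t\},\emptyset,\phi)$ at cost $0$ if $\phi\ge-m\,h_{\{t\},1}$.
3. From $(I_1,A_1,\phi_1)$ and $(I_2,A_2,\phi_2)$ with $I_1\cap I_2=A_1\cap A_2=\emptyset$, derive any state $(I_1\cup I_2,A_1\cup A_2,\phi)$ with $\phi\ge\phi_1+\phi_2$. The costs add.

We compute a cheapest derivation of $([0,T),\{\text{all jobs}\},0)$ and output the deadlines used in Rule 1.

LEMMA 3.1. *The algorithm runs in polynomial time, and any deadlines it outputs are feasible.*

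PROOF. There are polynomially many states, and we process them by increasing $|I|+|A|$. The endpoints occurring in an inequality divide $[0,T)$ into $O(1)$ intervals. Both sides depend only on how many slots $U$ has in each interval, so the inequality can be checked by enumeration.

By induction, the deadlines in a derivation of $(I,A,\phi)$ satisfy
$$\sum_{j\in A}h_{[r_j,d_j),p_j}(U)\le m|U\cap I|+\phi(U)\quad\text{for all }U.$$
For the final state this is the condition of Proposition 1. □

### 3.2 Analysis

Let $u(z)$ be the largest power of two dividing the positive integer $z$, and let $B=4+2/\epsilon$. A *plan* gives each job an integer deadline $d_j$ and an integer *key* $g_j$. It also designates some slots as *cuts* and gives each cut an integer *gate* smaller than $T$. We require three properties.

**(P1)** Every job has $r_j<g_j\le d_j<T$, $\;g_j-r_j\le Bu(g_j)$ and $d_j-r_j\le Bu(d_j)$.

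**(P2)** There is a schedule meeting the deadlines in which the jobs alive in any cut have at most $4m$ distinct deadlines smaller than its gate.

**(P3)** Let $s<t$ and $1\le z\le T$, and consider the jobs with $s<r_j\le t$ and $r_j\ge z-2Bu(z)$. Suppose that no cut strictly between $s$ and $t$ has a gate larger than $z$. Then those with $g_j\le z$ form a succinct set, and those with $g_j\le z\le d_j$ have $O(1)$ distinct deadlines. If no such cut has gate $z$ either, then those with $g_j<z$ also form a succinct set.

THEOREM 1. *For every bounded instance, some shift $\zeta$ admits a plan of cost at most $(1+O(\epsilon))\mathrm{OPT}$.*

We now show that the deadlines of any plan can be derived. Among the schedules satisfying (P2), fix one that minimizes the sum of $t(T-d_j)$ over all units $(j,t)$.

Let $\lambda(t)$ be the $(5m+1)$st smallest distinct deadline of the jobs alive in slot $t$, or $T$ if there is none. We use the following facts.

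- The jobs alive in $t$ have at most $5m$ distinct deadlines below $\lambda(t)$.
- We have $t<\lambda(t)\le t+Bu(\lambda(t))$, and $\lambda(0)=\lambda(T-1)=T$.
- At a cut, $\lambda$ is at least the gate.

LEMMA 3.2. *If $\lambda<z\le T$ throughout an interval $I$, then at most $m^2$ jobs with deadline at least $z$ run in $I$.*

PROOF. No cut in $I$ has gate at least $z$. Let $\tau$ be the first such cut after $I$, or $T$ if there is none. Let $\mathcal E$ consist of the jobs with $d_j<z$ and $C_j\le\tau$.

In each slot of $I$, the alive jobs have more than $5m$ distinct deadlines below $z$. At most $4m$ of these belong to jobs alive in $\tau$, and at most $m$ to running jobs. Hence a job of $\mathcal E$ waits.

If the claim fails, Lemma 2.2 lets us push a job $x$ with $d_x\ge z$. It moves to a slot before both $\tau$ and $z$, so (P2) is preserved. The minimized sum decreases, a contradiction. □

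Let $\nu(j)$ be the first slot $t\ge r_j$ with $\lambda(t)\ge g_j$. Then $\nu(j)<g_j$. We arrange all jobs and slots in one list. For $t=0,1,\dots,T-1$, we write the jobs with $\nu(j)=t$, sorted by key and then by index, followed by slot $t$. A *block* is a contiguous part of this list.

We also divide the units into *groups*. For each job $j$, its units before $\nu(j)$ form a *backward* group, with window $[r_j,\nu(j))$. For each $d$, the remaining units of all jobs with deadline $d$ form a *forward* group, with window $[0,d)$. The name tells in which direction the slot of a unit lies from its job in the list.

A group *crosses* a block if, for one of its units, the block contains exactly one of the job and the slot. A block is *simple* if its jobs form a succinct set and $O(1)$ groups cross it.

LEMMA 3.3. *The list can be split recursively, down to single elements, so that every split has two parts and every block that occurs is simple.*

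PROOF. The union of a constant number of adjacent simple blocks is simple, with larger constants. So splits into $O(1)$ parts suffice. Single slots are simple, and so are single jobs.

For $s<T-1$ and $1\le z\le\lambda(s)$, let $N(s,z)$ be the first slot after $s$ with $\lambda\ge z$. Let $P(s,z)$ be the block that starts just after slot $s$ and extends through the jobs at $N(s,z)$ with key below $z$. Its jobs are exactly those with
$$s<r_j\le N(s,z)\quad\text{and}\quad g_j<z.$$
The blocks $P(s,z)$ grow with $z$, and $P(s,1)$ is empty.

*The splits.* The list is a concatenation of slots $s$ with $\lambda(s)=T$ and blocks $P(s,T)$. A prefix of this concatenation contains the jobs released up to some time and is crossed by at most $5m$ groups. It therefore remains to split the blocks $P(s,\lambda(s))$.

For a dyadic interval $[a,b)\subseteq[0,T)$ with $a<\lambda(s)$, put $b'=\min\{b,\lambda(s)\}$ and
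$$S(a,b)=P(s,b')\setminus P(s,a+1).$$
Then $S(0,T)=P(s,\lambda(s))$, and $S(a,a+1)$ is empty. Let $\mu=(a+b)/2$. If $\mu\ge\lambda(s)$, then $S(a,b)=S(a,\mu)$. Otherwise we split $S(a,b)$ into $S(a,\mu)$, the *middle* block $P(s,\mu+1)\setminus P(s,\mu)$, and $S(\mu,b)$.

The middle block is a concatenation of single jobs of key $\mu$, slots $s'$ with $\lambda(s')=\mu$, and blocks $P(s',\lambda(s'))$. We remove these from the right one at a time, and we treat the last kind recursively. We must show that the blocks $S(a,b)$ and the prefixes of this concatenation are simple.

We handle both cases with one notation. Let $S$ extend from the end of $P(s,z)$ to the end of $P(s',z')$, where either

1. $s'=s$, $z=a+1$ and $z'=z''=b'$; or
2. $z=z'=\mu$, $z''=\mu+1$, and $s'$ is $s$ or a slot of the middle block with $\lambda(s')=\mu$.

Put $t=N(s,z)$ and $t'=N(s',z')$. In case 2 we allow $S$ to include also an initial part of the jobs of key $\mu$ at $t'$. Up to one further slot, this covers all the required blocks. Note that $\lambda<z''\le\lambda(s)$ strictly between $s$ and $t'$.

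*Succinctness.* In case 1, the jobs of $S$ are those released in $(s,t']$ with key below $b'$, except those released by $t$ with key at most $a$. Each has its key in $(a,b)$, or is released after the slot $t$, which then has $\lambda(t)\in(a,b)$. So each is released at or after $a-B(b-a)$. This is late enough to apply (P3) at $a$ and at $b$, and for $a=0$ nothing is needed. If $b'<b$, we use $s\ge b'-Bu(b')$ instead. The hypotheses on cuts hold because $\lambda\le a$ on $(s,t)$ and $\lambda<b'$ on $(s,t')$.

In case 2, all jobs of $S$ are similarly released at or after $\mu-Bu(\mu)$. They are determined by one index, the set $\{g_j\le\mu\}$ on $(s,t']$, and the sets $\{g_j<\mu\}$ on $(s,t]$ and $(s',t']$. Again (P3) applies.

*Crossing groups.* A unit of a job $j$ can make its group cross $S$ in four ways.

- *Backward, with the slot in $S$.* Then $g_j\ge z'$. Either $g_j\ge z''$, or we are in case 2 with $g_j=\mu$ and $r_j>s'$. Lemma 3.2, applied on $(s,t')$ and on $(s',t')$, leaves at most $2m^2$ such jobs.
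- *Backward, with the job in $S$.* Then $j$ runs in $(s,t)$ and $g_j\ge z$. There are at most $m^2$ such jobs.
- *Forward, with the job in $S$.* Then $j$ is alive in $t'$. This leaves at most $5m$ deadlines below $z'$. Otherwise $g_j\le z'\le d_j$, and (P3) leaves $O(1)$ deadlines.
- *Forward, with the slot in $S$.* At most $m^2$ such jobs have $d_j\ge z''$, so let $d_j<z''$. If $r_j\le s$, then $j$ is alive in $s$, which leaves $5m$ deadlines. Otherwise $j\in P(s,z)$ and $j$ is alive in $t$, which leaves $5m$ deadlines below $z$. Finally suppose $z\le d_j<z''$. In case 2 this means $d_j=\mu$. In case 1 it means $g_j\le a<d_j<b$, so $r_j\ge a-B(b-a)$, and (P3) at $a$ leaves $O(1)$ deadlines. □

THEOREM 2. *On bounded instances the algorithm is a polynomial time $(1+O(\epsilon))$-approximation.*

PROOF. We turn the splits of Lemma 3.3 into a derivation of the plan of Theorem 1.

Fix a group and two blocks $S,S'$, with $S'$ following $S$ in the direction of the group. Let $E$ be the interval of slots of $S'$ that lie in the window of the group. The *load* of a slot of $E$ is the number of its units in the group whose job lies in $S$. Define $H(S,S')(U)$ as the sum of the $|U\cap E|$ smallest loads.

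If $y_k$ slots have load at least $k$, then $H(S,S')=\sum_{k=1}^m h_{E,y_k}$. Since $H$ is a minimum of sums, it is superadditive in its first argument and subadditive in its second.

Let $S^-$ and $S^+$ be the parts of the list before and after $S$ in the direction of the group. Put
$$\phi_S=\sum_{\text{groups}}\big(H(S,S^+)-H(S^-,S)\big).$$
Only crossing groups contribute, so a simple block together with $\phi_S$ is a state.

Suppose that the list reads $S_0S_1S_2S_3$ in the direction of a group. Then
$$\begin{aligned}
H(S_1,S_2S_3)&\le H(S_1,S_2)+H(S_1,S_3),\\
H(S_0,S_1S_2)&\le H(S_0,S_1)+H(S_0,S_2),\\
H(S_0,S_2)+H(S_1,S_2)&\le H(S_0S_1,S_2),\\
H(S_1,S_3)+H(S_2,S_3)&\le H(S_1S_2,S_3).
\end{aligned}$$
Adding these inequalities over all groups gives $\phi_{S_1}+\phi_{S_2}\le\phi_{S_1\cup S_2}$, as Rule 3 requires.

For a single job, subadditivity gives $\phi_{\{j\}}\ge h_{[r_j,d_j),p_j}$. For a single slot, $\phi_{\{t\}}\ge-mh_{\{t\},1}$. For the whole list, $\phi=0$. Thus the final state has a derivation whose cost is that of the plan, and Lemma 3.1 completes the proof. □

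## 4. CONSTRUCTING A PLAN

**Intuition:** Lemma 2.1 lets us postpone recent jobs in place of older ones, and recent jobs are easy to describe. This costs little when many small jobs are postponed. For a single large job it is too expensive, since two slightly smaller jobs may be needed to replace it.

We therefore replace such a job by a slightly *larger* one. If that job is older, the capacity it frees must be carried forward by the backlog. We search back to the last moment of small backlog and create a cut near it. The various jobs that assist in this are delayed only to a nearby point of a random grid, which costs little.

### 4.1 Regular Sets

The jobs of density $\delta$ form *class* $\delta$. There are $O(\log n)$ classes. A *cap* is a power of $1+\epsilon$. Jobs are *mates* if they have the same class and their sizes lie in the same interval $(q/(1+\epsilon),q]$ for a cap $q$. We compare mates by size, breaking ties by index.

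For an interval $I$ of release times, the *chain* $(I,\delta,q)$ consists of the jobs of class $\delta$ and size at most $q$ released in $I$. Let $M\ge4m+2$ be an integer constant chosen in Section 4.3.

- A *tail* of $I$ is a suffix of a chain $(I,\delta,q)$ of volume at most $Mq$.
- A *top* of $I$ consists of the $k\le M$ largest jobs in one family of mates released in $I$.

A union of tails and tops of $I$ is *regular* in $I$. Restricting it to a subinterval gives a set that is regular in the subinterval.

We use the following rounding of a nonzero vector $(a_\delta)\ge0$ with $N=O(\log n)$ entries. Choose a power of two $\omega\in[\sum a_\delta/N,\,2\sum a_\delta/N)$, and round each entry up to a multiple $b_\delta$ of $\omega$. We call the $b_\delta$ *budgets*. They satisfy $\sum b_\delta\le3\sum a_\delta$ and $\sum b_\delta/\omega\le2N$. In our uses $\sum a_\delta$ lies in a polynomial range, so $O(\log n)$ bits describe all the budgets.

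LEMMA 4.1. *Let $X_i$ be regular in a given interval $I_i$, for $i=0,1,\dots,O(\log n)$. There are regular sets $X_i'\supseteq X_i$ that are jointly described by $O(\log n)$ further bits and satisfy*
$$\sum_i\kappa^{-3i}w(X_i'\setminus X_i)\le\frac1K\sum_i\kappa^{-2i}w(X_i).$$

PROOF. Take budgets $b_\delta$ for the contributions of the classes to $\sum_i\kappa^{-2i}w(X_i)$, and fix a class $\delta$. Its volume in $X_i$ is at most $V_i=\kappa^{2i}b_\delta/\delta$. We need only caps up to the least cap $\bar q_i\ge V_i$, since a tail in $X_i$ with a larger cap is also a tail with cap $\bar q_i$.

For each $i$ and each cap $q=\bar q_i(1+\epsilon)^{-e}$ with $e\ge0$, the tails are nested and so are the tops. All of them have weight at most $M\delta q$. Moreover,
$$\kappa^{-3i}\delta q\le2b_\delta\,\kappa^{-i}(1+\epsilon)^{-e},$$
which is summable over $(i,e)$.

For all but a constant number of pairs $(i,e)$ we take the largest tail and the largest top. This adds at most $b_\delta/(6K)$ to the left side. For each remaining pair we specify the top exactly. We round the volume of the tail up to a multiple of $q/M'$ and take the longest suffix within that volume. For a large integer constant $M'$, this adds at most another $b_\delta/(6K)$. We have used $O(1)$ bits per class. □

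### 4.2 The Grid

Choose $\zeta\in\{1,\dots,T_0\}$ and $o\in\{1,\dots,\ell\}$ independently and uniformly. The *levels* are the numbers $2^oK^i$ for $i\ge0$. A *grid point* is a positive multiple $\theta$ of a level. Let $L(\theta)$ be the largest level dividing it.

The *cell* of $\theta$ is $[\theta-L(\theta),\theta)$. Its *parent* $\theta^+$ is the next multiple of $KL(\theta)$. The *ancestors* of a job are the grid points whose cells contain its release date. Each ancestor after the first is the parent of the previous one.

We start from a schedule in whole slots, with completion times $C_j^*\le2T_0$ and cost at most $(1+\epsilon)\mathrm{OPT}$. It exists by rounding up optimal completion times and applying Proposition 1.

Initially every job is *open*. It becomes *fixed* when it receives a deadline and a key. We perform one *step* for each grid point $\theta<2T_0$, by decreasing level and from left to right within a level. Step $\theta$ may create cuts in its cell, and they get gate $\theta$.

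The current cuts divide a cell into *segments* of release times, with each cut being the last time of its segment. When step $\theta$ begins, the segments of its cell that end in a cut are *blocked*. The rest of the cell is the *range* of the step. We say that a job lies in an interval if it is released there.

A step fixes jobs and creates cuts only in its range. It changes other jobs only by moving their units earlier inside its cell. For those jobs it therefore never changes whether $C_j\le\theta'$, where $\theta'$ is any point processed so far. The following invariants will hold between steps.

**(I1)** Every open job in the range of a processed point $\theta$ completes by $\theta$.

**(I2)** Consider a cut with gate $\gamma$. Let $n_1$ count the open jobs alive in it that complete by $\gamma$. Let $n_2$ count the distinct deadlines below $\gamma$ of the fixed jobs alive in it. Then $2n_1+n_2\le4m$.

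**(I3)** When a step begins, the fixed jobs in its range are regular in that range.

PROPOSITION 2. *When step $\theta$ begins, at most $2m$ open jobs in each blocked segment complete after $\theta$. If the first cut $\tau_1\ge\theta$ precedes $\theta^+$, then at most $2m$ open jobs of the range are alive in $\tau_1$.*

PROOF. In both cases the jobs are alive in the first cut at or after their release. That cut was created by a step whose cell contains the present cell, so the jobs lay in the range of that step. Now apply (I1) and (I2). □

### 4.3 One Step

Fix $\theta$, and put $L=L(\theta)$ and $f_i=L\kappa^{-3i}/2$. Let $Q_i$ be the part of the range in $[\theta-2f_i,\theta-2f_{i+1})$, and let $Q_{>i}$ be the part after it.

Some jobs of the range receive a *rank* for this step. Fixed jobs get rank 0. An open job with $C_j>\theta$ gets the largest $i\ge0$ such that $\theta-r_j\le2f_i$ and $C_j-\theta\le f_i$. If there is no such $i$, the job is *far* and gets rank 0. The *mass* of the step is
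$$a(\theta)=L\sum_{j\text{ ranked}}w_j\kappa^{-\mathrm{rank}(j)},$$
evaluated now. During the step more jobs get ranks, and ranks can only decrease. A job of rank $i$ always has $\theta-r_j\le2f_i$.

An unranked job with $C_j\le\theta$, inside or outside the range, is *early*. No job is delayed while it is early. The step has four stages.

**Stage 1: Far jobs.** For $t>\theta+L/2$, let $D(t)$ be $t$ rounded up to a multiple of the largest power of two not exceeding $\max\{L/2,\epsilon(t-\theta)\}$. This function is monotone. It never rounds past $2T_0$ or past a later ancestor of the jobs in the cell.

Let $D_1<\dots<D_k$ be the values $D(C_j)$ of the far jobs, and let $t_i$ be the largest completion time with value $D_i$. Put $D_0=\theta+L/2$. Let $t_0$ be the maximum of $\theta$ and the completion times of the other open jobs of the range. At most $2K$ of the values $D_i$ are at most $\theta^+$. By (I1) and Proposition 2 at $\theta^+$, at most $2m$ far jobs complete after $\theta^+$. Hence $k\le2K+2m$.

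The *role* of an open job of the range is the least $i$ with $C_j\le t_i$. A job fixed in this stage with role $i$ gets deadline $D_i$, key $\theta$ and rank 0. We perform rounds $i=k,\dots,1$. After round $i$, no open job has role $i$ or more.

At the start of round $i$, consider each current segment $I$ of the range and each class $\delta$. Let $V$ be the volume of its jobs that are fixed or have role $i$, and skip the pair if $V=0$. Let $q$ be the largest cap not exceeding $\eta V$, where $\eta>0$ is a small constant chosen in Lemma 4.2. Jobs of size at most $q$ are *small*, and the others are *large*.

*Small jobs.* Let $Z_0$ be the set of open small jobs of role $i$, and suppose it is nonempty. Let $Y$ be the shortest suffix of the open small jobs with $p(Y)\ge p(Z_0)+2mq$, or all of them if there is no such suffix. Apply Lemma 2.1 to $Z_0\cup Y$, and fix $Y$ with role $i$.

The jobs of $Z_0\setminus Y$ now have smaller roles. The set $Y$, together with previously fixed jobs, forms a suffix of the chain $(I,\delta,q)$ of volume at most $2V+(2m+1)q$. This is a tail if $M\ge4/\eta+2m+1$.

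*Large jobs.* We need one more exchange. Let $j$ be an open job of role $i$, and let $x$ be a larger open mate with no unit before $r_j$. If $C_x<C_j$, suppose that $j$ has $\rho$ units in slots $C_x$ and later. Since $p_x\ge p_j$, the job $x$ has at least $\rho$ units in slots where $j$ does not run. Trade $\rho$ of these for those units of $j$. If $C_x\ge C_j$, change nothing.

In both cases $x$ now has role $i$, and the role of $j$ is at most the old role of $x$. Both jobs get rank 0. We say that $j$ *hands over* to $x$.

While some open job $j$ has role $i$, we apply the following two moves. All mates below are open and lie in the segment of $j$. Let $\bar p$ be the least cap that is at least $p_j$, and put $c=m^2+1$.

Call a slot $t$ *weak* if the early jobs released by $t$, with at most $m$ of them excepted, have at most $c\bar p$ units in slots $t$ and later. Let $\tau_0$ be the last weak slot of the segment before $r_j$, and let $X$ be its set of excepted jobs. If there is no such slot, let $\tau_0$ be the slot preceding the segment, and let $X=\emptyset$.

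*Move 1.* Among the early mates larger than $j$ that are released after $\tau_0$, let $G$ be the $c$ largest, or all of them if there are fewer. Give them rank 0. If $|G|<c$, put $j'=j$. Otherwise push jobs of $G$ through the early jobs as long as possible.

We claim that an early job still waits in every slot $t\in(\tau_0,r_j)$. Suppose not. Then all early jobs released by $t$ have completed, except at most $m$ that run in $t$. Each unit that they moved from $[t,T)$ to before $t$ was matched by a unit of $G$ moving the other way. So these completed jobs and $G$ together originally had at most $p(G)\le c\bar p$ units in $[t,T)$. Thus $t$ was weak, contrary to the choice of $\tau_0$.

By Lemma 2.2, some $j'\in G$ has no unit before $r_j$, and $j$ hands over to it. Whether or not $|G|=c$, no early mate larger than $j'$ is now released after $\tau_0$. The slots up to $\tau_0$ are unchanged.

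*Move 2.* Among the early mates larger than $j$ that are released by $\tau_0$, let $G'$ be the last $c'=2c+m^2+m$, or all of them if there are fewer. Give them rank 0. Let $\mathcal E$ be the set of early jobs outside $X$. Push ranked mates through $\mathcal E$ as long as possible.

Call a slot *free* if no job of $\mathcal E$ waits in it. Slots $0$ and $\theta-1$ are free. Let $s<r_{j'}\le t$ be consecutive free slots, and make each of them a cut if it lies in the segment. At most $2m$ early jobs are alive in such a cut.

We claim that every mate larger than $j'$ released in $(s,t]$ is ranked. This is clear if $|G'|<c'$. Otherwise it suffices to find a free slot in $[r,\tau_0]$, where $r$ is the first release date in $G'$.

Consider the jobs outside $X$, released by $\tau_0$, that were early before Move 1. They had at most $c\bar p$ units in $[\tau_0,T)$. No push increases this number, because a push across $\tau_0$ moves one of their units out of $[\tau_0,T)$ and at most one in. If $[r,\tau_0]$ had no free slot, Lemma 2.2 would give $2c$ jobs of $G'\setminus X$ with all their units after $\tau_0$. Their volume exceeds $c\bar p$, which is a contradiction and proves the claim.

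By the claim and Lemma 2.2, at most $m^2$ of the larger mates released in $(s,t]$ run before $t$. Let $j'$ hand over to the largest of the others, if there is one. The final job $j''$ has role $i$, and it has at most $m^2$ larger open mates in its new segment. Fix $j''$ and those mates with their current roles. This ends Move 2.

In a segment and class considered at the start of the round, at most $2/\eta$ large jobs were fixed or had role $i$. Each application of the two moves reduces the number of open jobs of role $i$, and fixes at most $m^2+1$ jobs. So the newly fixed jobs lie in tops consisting of fixed jobs, provided $M\ge2(m^2+2)/\eta$. We choose $M$ to satisfy all the stated lower bounds.

LEMMA 4.2. *Let $W$ be the weight of the jobs of the range that were fixed before the step. For a suitable constant $\eta$, the jobs fixed in Stage 1 satisfy*
$$\sum w_j(d_j-D_0)\le(1+\epsilon)^3\sum_{j\text{ far}}w_j(C_j-\theta)+\epsilon W(D_k-\theta),$$
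*where the right side refers to the start of the step. After Stage 1, the jobs of rank 0 have weight $O_m(a(\theta)/L)$.*

PROOF. Consider the jobs of the range that were open when the step began. Let $R_i$ be the weight of those with role at least $i$, where a job that is still open counts $1+\epsilon$ times.

The two moves do not increase any $R_i$. Indeed $w_{j''}\le(1+\epsilon)w_j$, and every other role that changes hands passes to a job that is no heavier.

The treatment of small jobs in round $i$ affects only the $R_{i'}$ with $i'\le i$. Apply the conclusion of Lemma 2.1 at $t_{i'-1}$. The jobs of $Z_0\cup Y$ with role at least $i'$ now lie in a suffix whose volume exceeds their previous volume by at most $(2m+1)q$. So $R_{i'}$ grows by $O_m(\eta)\,\delta V$ for each segment and class.

The quantities $\delta V$ sum to at most $W+(2m^2+1)R_i$, because each job $j''$ was fixed along with at most $m^2$ mates. Hence a round multiplies $W+R_{i'}$ by at most $1+O_m(\eta)$. Choose $\eta$ so that $2K+2m$ rounds give a factor of at most $1+\epsilon$. Then the final value of $R_i$ is at most $1+\epsilon$ times its initial value, plus $\epsilon W$.

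Multiply this bound by $D_i-D_{i-1}$, sum over $i\ge1$, and use $D(t)-D_0\le(1+\epsilon)(t-\theta)$. This proves the inequality. Finally, every job that acquires rank 0 lies in a set $Y$ or is one of $O_m(1)$ mates of a job $j''$. Their total weight is $O_m(R_1)=O_m(a(\theta)/L)$. □

The next two stages use one operation. Suppose that the jobs of a chain $(I,\delta,q)$ that are fixed or complete after $t$ have volume at most $(2m+1)q$. Let $Y$ be the shortest suffix of the chain with volume at least $(4m+1)q$, or the whole chain if there is none. It is a tail of volume at most $(4m+2)q$, and it does not depend on the schedule.

To *flush* the chain at $t$, apply Lemma 2.1 to its open jobs that lie in $Y$ or complete after $t$, and then fix the open jobs of $Y$. Unless $Y$ is the whole chain, these jobs of $Y$ have volume at least $v(t)+2mq$. So all jobs of the chain that remain open complete by $t$. The latest completion time among the jobs involved does not change.

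**Stage 2: Other jobs crossing $\theta$.** Take budgets $b_\delta$ for the contributions of the classes to the current sum $\sum w_j\kappa^{-\mathrm{rank}(j)}$. By Lemma 4.2, $L\sum b_\delta=O_m(a(\theta))$. Let $\tau_1$ be the first cut at or after $\theta$, or $\infty$ if there is none.

We perform rounds $i=0,1,\dots$ as long as $f_i\ge\kappa^3$. For each class with $b_\delta>0$, let $q$ be the least cap that is at least $2\kappa^ib_\delta/\delta$. Flush $(Q_i,\delta,q)$ at $\theta$, and flush $(Q_{>i},\delta,q)$ at $\min\{\theta+f_{i+1},\tau_1\}$. Newly fixed jobs get deadline $\theta+f_i$ and rank at most $i$. Every job in the two tails has its key raised to at least $\theta+f_i$. Jobs fixed earlier already have deadlines that large.

We check that these flushes are allowed. The jobs of the class with rank at most $i$ at the start of the stage have volume at most $\kappa^ib_\delta/\delta$. The tails of earlier rounds add at most the same amount, since $8(4m+2)\le\kappa-1$. Thus all jobs of rank at most $i$ have volume at most $q$ in total.

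Any other job completing after the flush time must be alive in $\tau_1$, with $\tau_1<\theta^+$. It has positive rank, so Stage 1 did not change its units from $\theta$ on. By Proposition 2 there are at most $2m$ such jobs, as required.

After round $i$, an open job of the range with $C_j>\theta$ lies in $Q_{>i}$ and completes by $\theta+f_{i+1}$. So the deadlines assigned in the next round are met. At the end, such a job would have flow time below $3\kappa^3$, which is impossible. This establishes (I1).

**Stage 3: Clearing the new cuts.** Consider a segment $I$ of the range that ends in a cut $\tau$, an index $i$, and a class $\delta$ with ranked jobs in $I\cap Q_i$. Let $q$ be the least cap that is at least their volume. Flush $(I\cap Q_i,\delta,q)$ at $\tau$. This is allowed because at most $2m$ early jobs are alive in $\tau$. Newly fixed jobs get deadline and key $\theta$, and rank at most $i$.

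Now no ranked open job is alive in a new cut. Ranked jobs in $Q_i$ have rank at most $i$, and round $i$ of Stage 2 fixed weight $O_m(\kappa^i\sum b_\delta)$. Therefore, at this point,
$$L\sum_{j\text{ ranked}}w_j\kappa^{-2\,\mathrm{rank}(j)}=O_m(a(\theta)).\tag{1}$$

**Stage 4: Rounding.** For each segment $I$ of the range, the fixed jobs are regular in each $I\cap Q_i$, by (I3) and the construction. Apply Lemma 4.1 to these sets, and fix the added jobs with deadline and key $\theta$. The fixed jobs of each segment now form a succinct set. By (1), the added jobs satisfy
$$\sum w_j(\theta-r_j)=O_m(a(\theta)/K).\tag{2}$$

Any lower cell inside the present one ends at least its own length before $\theta$. It therefore contains no endpoint $\theta-2f_i$ in its interior. So a later range that meets the present range lies within one set $I\cap Q_i$, and (I3) is maintained.

### 4.4 Analysis

LEMMA 4.3. *Each step maintains (I2).*

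PROOF. Consider a new cut. Ranked open jobs are not alive in it, and fixed jobs of the range have deadline at least $\theta$. Hence only early jobs contribute to $n_1$ or $n_2$, and at most $2m$ of them are alive there.

An old cut before $\theta$ precedes the range, so its counts do not grow. Now consider an old cut $\tau\ge\theta$. Let $A$ be the set of open jobs of the range that were alive in $\tau$ when the step began. After the step, no open job of the range is alive in $\tau$. It suffices to charge each new deadline at $\tau$ to a job of $A$ whose initial completion time is no larger, charging each job at most twice.

A job fixed in Stage 1, or in round 0 of Stage 2, has a deadline $D_i$ and completes by $t_i$. If it is alive in $\tau$, then the job that defined $t_i$ belongs to $A$. We charge $D_i$ to that job.

After round 0, all open jobs of rank 0 complete by $\tau_1$. Suppose that a later round fixes a job alive in $\tau$. Then one of its flushes involved an open job $y$ alive in $\tau$. This job belongs to $A$ and still had its initial completion time. After the flush it is fixed or completes by $\tau_1\le\tau$. We charge the deadline of that round to $y$, and no later round charges $y$ again. □

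After the last step, a job that is still open gets key $r_j+1$. Its deadline is $C_j$ rounded up to a multiple of the largest power of two not exceeding $\epsilon(C_j-r_j)$. Property (P2) follows from (I2). Property (P1) is immediate from the forms of the keys and deadlines.

LEMMA 4.4. *For a suitable constant $\ell$, the expected cost of the deadlines is at most $(1+O(\epsilon))\mathrm{OPT}$.*

PROOF. A step *touches* a job if it ranks it or adds it in Stage 4. An untouched job has $C_j\le C_j^*$. By (1) and (2), the jobs touched in step $\theta$ satisfy
$$\sum w_j(\theta-r_j)=O_m(a(\theta)).\tag{3}$$

By the same bounds, the jobs fixed in step $\theta$ cost at most $O_m(a(\theta))$ plus the right side of Lemma 4.2. We charge that right side as follows.

- A previously untouched far job contributes at most $(1+\epsilon)^3w_j(C_j^*-r_j)$. This happens at most once per job.
- Any other far job was last touched at some step $\theta'$, and $C_j\le\theta'$. We charge its term in (3) at $\theta'$.
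- A job counted in $W$ was also last touched at some $\theta'$. The present range lies in the range of $\theta'$, so $D_k\le\theta'$ by (I1). We again charge its term in (3) at $\theta'$.

Jobs left open at the end are charged in the same way. Each term of (3) is charged once, with a constant factor. The total cost is thus at most $(1+\epsilon)^4\mathrm{OPT}+O_m(\Sigma)$, where $\Sigma=\sum_\theta a(\theta)$.

To bound $\Sigma$, consider a job touched at $\theta$. Its ancestors processed later have distinct levels, each at most $\min\{\theta-r_j,L(\theta)/K\}$. So it contributes at most $2w_j$ times this minimum to all later masses. For a job of final rank $i$, the minimum is at most
$$L(\theta)\min\{\kappa^{-3i},1/K\}\le L(\theta)\kappa^{-2i}K^{-1/3}.$$
By (1) and (2),
$$\Sigma\le\Sigma_0+O_m(K^{-1/3})\,\Sigma,$$
where $\Sigma_0$ is the contribution of previously untouched jobs. For large $\ell$ this gives $\Sigma\le2\Sigma_0$.

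Put $F=C_j^*-r_j$. An untouched job $j$ contributes at an ancestor $\theta$ of level $L$ only if $r_j<\theta<C_j^*$. Its rank $i$ then has $f_{i+1}<F$, so its contribution is at most $w_j\min\{L,2\kappa L^{2/3}F^{1/3}\}$.

A given power of two $L$ is a level with probability at most $1/\ell$. Independently, $(r_j,C_j^*)$ contains a multiple of $L$ with probability at most $\min\{1,F/L\}$. The expected contribution of $j$ is therefore at most
$$\frac{w_j}{\ell}\Big(\sum_{L\le F}L+\sum_{L>F}2\kappa F(F/L)^{1/3}\Big)=O_m(w_jF/\ell).$$
Hence $\mathbb E[\Sigma]=O_m(\mathrm{OPT}/\ell)$. None of the $O_m$ constants depends on $K$, $\eta$ or $M$, so a large enough $\ell$ proves the lemma. □

LEMMA 4.5. *Property (P3) holds.*

PROOF. Let $\mathcal F(\theta)$ be the set of jobs in the cell of $\theta$ that are fixed by the end of step $\theta$. It is empty for $\theta\ge2T_0$. Its restriction to any segment existing at that time is succinct. Inside the range this follows from Stage 4. On a blocked segment it agrees with $\mathcal F(\theta^+)$, so it is empty or is the restriction of a single set produced by Stage 4 of an earlier step.

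Take $s,t,z$ as in (P3). The case $z=T$ is trivial, and jobs released at or after $z$ have keys above $z$. For any other job under consideration, let $\alpha$ be its last ancestor that is at most $z$, if there is one. Let $\beta$ be its first ancestor larger than $z$.

Only $O(1)$ pairs $(\alpha,\beta)$ occur. If $z$ is a grid point, then $\alpha$ is a multiple of $L(z)>u(z)/K$ within distance $2Bu(z)$ of $z$, and $\beta=\alpha^+$. Otherwise $u(z)<K$, and only $O(1)$ release dates occur.

Fix one pair. The cuts in the cell of $\beta$ at the end of step $\beta$ have gates larger than $z$. So our jobs lie in one segment at that time, and hence in one segment at the start of step $\alpha$.

*Succinctness.* We have $g_j>z$ exactly when $j\in\mathcal F(\beta)$, or when Stage 2 of step $\alpha$ gave $j$ a key above $z$. All tails of that stage are determined by its grid point, range and budgets, which take $O(\log n)$ bits. So $\{g_j\le z\}$ is succinct.

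For $\{g_j<z\}$, first discard the jobs with $r_j=z-1$. If $z\ne\alpha$, the same information decides membership. If $z=\alpha$, then $g_j<z$ exactly when $j\notin\mathcal F(z)$. Under the additional hypothesis of (P3), our jobs lie in one segment at the end of step $z$, so this set is succinct too.

*Deadlines.* Let $g_j\le z<d_j$, so that $j\notin\mathcal F(\beta)$. If $\alpha$ does not exist, then $j$ stayed open after step $\beta$, and $C_j>\beta$ because $p_j>K$. By (I1) and Proposition 2 there are at most $2m$ such jobs.

If $j$ was fixed in step $\alpha$, then it was fixed in Stage 1, since the other stages give equal key and deadline. Its deadline is then one of the $O(1)$ values $D_i$ of that step.

Otherwise $j$ was fixed later or stayed open, and $d_j>\alpha$. Its deadline was obtained by rounding the completion time $C_y>\alpha$ of an open job $y$ in the same segment. By (I1) and Proposition 2 at $\alpha$, there are at most $2m$ such jobs $y$. Each gives one such deadline, because after the step that uses it, it is fixed or completes before $\alpha$. □

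Lemmas 4.3–4.5 prove Theorem 1.

## 5. ARBITRARY INSTANCES

We first show that nearly feasible deadlines can be repaired cheaply. Put $Q=8n$, $k=1/\epsilon$ and $\xi=Q^{-k-1}$.

LEMMA 5.1. *Suppose that $d_j-r_j\ge p_j$ for all $j$, and that $p(A)\le\mathrm{cap}_d(A)+\xi\max_{j\in A}p_j$ for every nonempty $A$. Then feasible deadlines of at most $1+6\epsilon$ times the cost can be found in polynomial time.*

PROOF. For an integer power $y$ of $Q$ and an offset $z\in[0,y)$, the *probes* are the intervals $[z+iy,\,z+iy+y/Q]$ with $i\in\mathbb Z$. Call $z$ *good* if no probe contains a release date or a deadline. A random offset is good with probability at least $1/2$. Given a good offset, we add $y$ to the deadline of every job whose original window contains a probe.

A window of length $F$ contains a probe with probability at most $\min\{1,F/y\}$, and never if $F\le y/Q$. So some good offset adds cost at most
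$$2\sum_{j:\;d_j-r_j>y/Q}w_j\min\{y,d_j-r_j\}.$$
We find it by examining the $O(n)$ combinatorially distinct offsets.

Summed over all $y$, these bounds are at most six times the cost of $d$. We use only the powers whose exponents lie in the cheapest residue class modulo $k$. Among them we need only those in $(p_jQ^{-k},p_j]$ for some $j$.

Consider a set $A$ with largest job $j$, and take the chosen $y\in(p_jQ^{-k},p_j]$. The window of $j$ meets a probe and hence contains it. Move right to the first probe contained in no original window of $A$. This probe is disjoint from all those windows, and it is covered by the extended window of a job containing the preceding probe. So $\mathrm{cap}(A)$ grows by at least $y/Q\ge\xi p_j$. □

THEOREM 3. *For every fixed $m\ge1$ and $\epsilon>0$, there is a deterministic polynomial time $(1+\epsilon)$-approximation for minimizing total weighted flow time on $m$ identical machines with preemption and migration.*

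PROOF. Let $\Lambda=2n/\xi$, and let band $b$ contain the jobs with sizes in $[\Lambda^b,\Lambda^{b+1})$. For an offset $o\in\{0,\dots,k-1\}$, form one subinstance from bands $ik+o,\dots,(i+1)k+o$ for each $i$. Any two consecutive bands lie in a common subinstance. For some $o$, the optima of the subinstances sum to at most $(1+\epsilon)\mathrm{OPT}$. We try all offsets.

Consider a subinstance with smallest size $p_{\min}$. Round release dates and sizes down to multiples of $v=\xi p_{\min}/(4n)$. This increases the optimum by a factor of at most $1+\epsilon$. Rescale time so that $v$ is a sufficiently large integer constant.

Split the subinstance wherever consecutive release dates differ by more than its total volume. The parts are independent, since a feasible part can always be completed before the next one starts. In each part, translate the first release date to 0 and raise all weights to at least $\epsilon w_{\max}/(n\sum_jp_j)$. Then round the densities up to powers of $1+\epsilon$. This loses a factor $1+O(\epsilon)$ and gives a bounded instance, to which we apply Theorem 2.

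Return to the original time scale and add $2v$ to the resulting deadlines. This loses another factor $1+O(\epsilon)$. With the original data, every window now has length at least $p_j$. Every set $A$ in the subinstance satisfies
$$p(A)\le\mathrm{cap}_d(A)+2nv=\mathrm{cap}_d(A)+\xi p_{\min}/2.$$

Give each job the largest of its deadlines over the subinstances. Consider any set $A$, with largest job $j$. Its jobs in the band of $j$ and in the band below lie in one subinstance. Its other jobs have volume at most $np_j/\Lambda=\xi p_j/2$. Thus Lemma 5.1 applies, and Proposition 1 turns the repaired deadlines into a schedule. The ratio is $1+O(\epsilon)$, and rescaling $\epsilon$ finishes the proof. □

## 6. CONCLUSIONS

Weighted flow time with migration has a PTAS on every fixed number of identical machines. The restriction to fixed $m$ matters in our algorithm, since Lemma 2.2 leaves up to $m^2$ exceptional jobs and the states record them. The method does not give a polynomial time algorithm when $m$ is part of the input. It also uses migration in every exchange, and it relies on the machines being identical. Finally, we have made no attempt to control the exponent of the running time, and it would be interesting to make it independent of $\epsilon$.

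## 7. REFERENCES

[1] A. Armbruster, L. Rohwedder, and A. Wiese. A PTAS for minimizing weighted flow time on a single machine. In *STOC*, 2023.

[2] A. Armbruster, L. Rohwedder, and A. Wiese. Simpler constant factor approximation algorithms for weighted flow time – now for any $p$-norm. In *SOSA*, 2024. arXiv:2308.06209.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 1998.

[4] N. Bansal. Minimizing flow time on a constant number of machines with preemption. *Operations Research Letters*, 33, 2005.

[5] N. Bansal and J. Batra. Non-uniform geometric set cover and scheduling on multiple machines. In *SODA*, 2021.

[6] N. Bansal and K. Pruhs. The geometry of scheduling. *SIAM Journal on Computing*, 43, 2014.

[7] J. Batra, N. Garg, and A. Kumar. Constant factor approximation algorithm for weighted flow time on a single machine in pseudo-polynomial time. In *FOCS*, 2018.

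[8] L. Becchetti, S. Leonardi, A. Marchetti-Spaccamela, and K. Pruhs. Online weighted flow time and deadline scheduling. *Journal of Discrete Algorithms*, 4, 2006.

[9] C. Chekuri and S. Khanna. Approximation schemes for preemptive weighted flow time. In *STOC*, 2002.

[10] C. Chekuri, S. Khanna, and A. Zhu. Algorithms for minimizing weighted flow time. In *STOC*, 2001.

[11] U. Feige, J. Kulkarni, and S. Li. A polynomial time constant approximation for minimizing total weighted flow-time. In *SODA*, 2019.

[12] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21, 1974.

[13] E. L. Lawler. A dynamic programming algorithm for preemptive scheduling of a single machine to minimize the number of late jobs. *Annals of Operations Research*, 26, 1990.

[14] S. Leonardi and D. Raz. Approximating total flow time on parallel machines. In *STOC*, 1997.

[15] B. Moseley. Scheduling to approximate minimization objectives on identical machines. In *ICALP*, 2019.

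[16] L. Rohwedder and A. Wiese. A $(2+\epsilon)$-approximation algorithm for preemptive weighted flow time on a single machine. In *STOC*, 2021.
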